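# AN ELEMENTARY CONVERGENCE PROOF FOR A VARIABLE METRIC PROXIMAL ALGORITHM FOR THE $P_0$ COMPLEMENTARITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the convergence theorem of Da Silva and Oliveira for their variable metric proximal algorithm. The theorem concerns the nonlinear complementarity problem with a continuous $P_0$-function and a nonempty bounded solution set. Under their two conditions on the proximal parameters, and with tolerances tending to zero, the iterates are bounded and all their cluster points are solutions. The proof needs nothing deeper than the intermediate value theorem and the compactness of a sphere. It uses no degree theory, fixed point theorem, mountain pass theorem or Banach–Mazur theorem.

**Key words:** Nonlinear complementarity problem, $P_0$-function, proximal regularization, connected level sets.

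## 1 Introduction

For $F:\mathbb R^n\to\mathbb R^n$, the nonlinear complementarity problem (NCP) asks for a point $x$ with

$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0 .$$

Throughout, $F$ is continuous and is a $P_0$-function: whenever $x\ne y$, some index $i$ satisfies

$$x_i\ne y_i\quad\text{and}\quad (x_i-y_i)(F_i(x)-F_i(y))\ge0. \tag{1.1}$$

Regularization methods for this class were analyzed first for continuously differentiable $F$, by means of the mountain pass theorem. Facchinei and Kanzow [4] treated the Tikhonov method in this way, and Yamashita, Imai and Fukushima [12] the proximal method. Ravindran and Gowda [11] removed differentiability from the Tikhonov analysis through the degree theory of weakly univalent maps; see also Gowda and Sznajder [6]. Da Silva and Oliveira [1] introduced the variable metric regularization

$$F^k(x):=F(x)+D_k(x-x^k),\qquad D_k:=c_k(X^k)^{-r}, \tag{1.2}$$

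where $x^k>0$, $X^k:=\operatorname{diag}\{x_1^k,\dots,x_n^k\}$, $c_k>0$ and $r\ge1$. Their main result in [2, Theorem 5.2] covers continuous $F$. Its proof solves the subproblems with a growth lemma, a coercivity estimate and the Banach–Mazur theorem. It then bounds the iterates with the upper semicontinuity theorem of [11].

In this paper we prove that result, under the same hypotheses (Theorem 4.1), from one elementary lemma. The regularized minimum operator can be inverted one coordinate at a time, and each step only inverts an increasing function of one real variable. The operator is therefore a homeomorphism, and the sublevel sets of its norm are connected. When the regularization and the tolerance are small, one such set contains both a solution and the next iterate, but misses a fixed sphere around the solution set. So the iterate lies inside that sphere.

Several of the ideas have precedents. Eliminating one variable at a time goes back to Dini's proof of the implicit function theorem. The closest global result is the inversion theorem of Fujisawa and Kuh [5] for $C^1$ maps (see also [10]), and Lemma 2.1 is a derivative-free relative of it. That the regularized operator is a homeomorphism is shown in [2], by other means. A sphere separating the solutions from a distant iterate is the geometry of the mountain pass arguments in [3, 4, 12], and Kojima, Megiddo and Noma [7] follow inverse images of segments for $P_0$ problems. Our contribution is to combine these ideas into a proof free of the topological and variational theorems on which all the earlier proofs known to us rely.

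Section 2 contains the inversion lemma, and Section 3 applies it to the regularized problem. Section 4 recalls the algorithm and proves the theorem.

## 2 Preliminaries

### 2.1 Symbols and Notations

We write $\|\cdot\|$ for the Euclidean norm and for the induced matrix norm. Inequalities and minima of vectors are taken componentwise, as is $[x]_+:=\max\{x,0\}$. The solution set of (NCP) is $S^*$, and $(\mathrm{NCP}_k)$ is the complementarity problem for $F^k$.

### 2.2 Inversion by Coordinates

**Lemma 2.1** *Let $H:\mathbb R^n\to\mathbb R^n$ be continuous and let $\mu>0$. Suppose that, whenever $x\ne y$, some index $i$ satisfies*

$$x_i\ne y_i\quad\text{and}\quad\frac{H_i(x)-H_i(y)}{x_i-y_i}\ge\mu. \tag{2.1}$$

*Then $H$ is a homeomorphism of $\mathbb R^n$ onto $\mathbb R^n$.*

**Proof.** For $0\le j\le n$, put

$$\Phi_j(x):=(H_1(x),\dots,H_j(x),x_{j+1},\dots,x_n),$$

so that $\Phi_0$ is the identity and $\Phi_n=H$. Assuming that $\Phi_{j-1}$ is a homeomorphism of $\mathbb R^n$, we show that $T:=\Phi_j\circ\Phi_{j-1}^{-1}$ is one. The same then holds for $\Phi_j$, and the lemma follows by induction.

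Write points as $(s,w)$, where $s$ is the $j$-th coordinate and $w$ lists the others. Since $\Phi_j$ and $\Phi_{j-1}$ differ only in component $j$,

$$T(s,w)=(h(s,w),w),\qquad\text{with } h:=H_j\circ\Phi_{j-1}^{-1}\text{ continuous.}$$

For $s\ne s'$, let $x:=\Phi_{j-1}^{-1}(s,w)$ and $y:=\Phi_{j-1}^{-1}(s',w)$. Then $x_j=s$ and $y_j=s'$, while $H_i(x)=H_i(y)$ for $i<j$ and $x_i=y_i$ for $i>j$. So the index in (2.1) can only be $j$, which gives

$$\frac{h(s,w)-h(s',w)}{s-s'}\ge\mu. \tag{2.2}$$

By (2.2) and the intermediate value theorem, $h(\cdot,w)$ is a bijection of $\mathbb R$. Hence $T$ has an inverse, of the form $(t,w)\mapsto(g(t,w),w)$. If $s_0=g(t_0,w_0)$, then (2.2) also gives

$$\mu\,|g(t,w)-s_0|\le|t-h(s_0,w)|\longrightarrow0\qquad\text{as }(t,w)\to(t_0,w_0).$$

Thus $T^{-1}$ is continuous. ∎

## 3 Reformulation and Regularization of (NCP)

Define the minimum operators

$$\Theta(x):=\min\{x,F(x)\},\qquad\Theta^k(x):=\min\{x,F^k(x)\}.$$

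For real numbers, $\min\{a,b\}=0$ means exactly that $a\ge0$, $b\ge0$ and $ab=0$. So the zeros of $\Theta$ are the solutions of (NCP), and the zeros of $\Theta^k$ are those of $(\mathrm{NCP}_k)$. Also, $|\min\{a,b\}-\min\{a,b'\}|\le|b-b'|$, whence

$$\|\Theta^k(x)-\Theta(x)\|\le\|D_k(x-x^k)\|\qquad\text{for all }x. \tag{3.1}$$

**Proposition 3.1** *If $F$ is a continuous $P_0$-function, then $\Theta^k$ is a homeomorphism of $\mathbb R^n$ onto $\mathbb R^n$. In particular, $(\mathrm{NCP}_k)$ has exactly one solution $\overline x^k$.*

**Proof.** Let $\mu>0$ be the least of $1$ and the diagonal entries of $D_k$. Given $x\ne y$, take $i$ as in (1.1). Exchanging $x$ and $y$ if necessary, we have $x_i>y_i$ and $F_i(x)\ge F_i(y)$. Therefore

$$x_i\ge y_i+\mu(x_i-y_i),\qquad F_i^k(x)\ge F_i^k(y)+\mu(x_i-y_i).$$

Taking minima gives $\Theta_i^k(x)\ge\Theta_i^k(y)+\mu(x_i-y_i)$, so Lemma 2.1 applies. ∎

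## 4 Algorithm and Convergence

The algorithm of [2] uses the merit function $\psi^k:=\frac12\|\Theta^k\|^2$.

**Algorithm 1**

**Step 0:** *Take $x^0>0$, $c_0>0$ and $\delta_0\in(0,1)$. Put $\beta_0:=1$ and $k:=0$.*

**Step 1:** *Find $x^{k+1}>0$ and $\beta_{k+1}\in(0,\beta_k)$ with*

$$\|x^{k+1}-\overline x^k\|\le\beta_{k+1},\qquad\psi^k(x^{k+1})^{1/2}\le\delta_k.$$

**Step 2:** *Take $c_{k+1}>0$ and $\delta_{k+1}\in(0,\delta_k)$, increase $k$ by one, and repeat from Step 1.*

Step 1 can always be carried out. The point $\overline x^k\ge0$ exists by Proposition 3.1, and by continuity $x^{k+1}=\overline x^k+t(1,\dots,1)$ is acceptable for small $t>0$.

The conditions imposed in [2] on the parameters are:

**(A)** if $\{x^k\}$ is bounded, then $c_k(X^k)^{-r}(x^{k+1}-x^k)\to0$;

**(B)** if $\{x^k\}$ is unbounded, then $c_k(X^k)^s\to0$ for $s\le0$.

**Theorem 4.1** ([2, Theorem 5.2]) *Let $F$ be a continuous $P_0$-function with $S^*$ nonempty and bounded. Let $\{x^k\}$ be generated by Algorithm 1, with **(A)**, **(B)** and $\delta_k\to0$. Then $\{x^k\}$ is bounded, and each of its cluster points belongs to $S^*$.*

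**Proof.** Fix $x^*\in S^*$ and $R$ such that $S^*\subset\{x:\|x\|<R\}$. The continuous map $\Theta$ has no zero on the compact sphere $\|x\|=R$, so

$$\eta:=\tfrac12\min_{\|x\|=R}\|\Theta(x)\|>0.$$

Suppose that $\{x^k\}$ is unbounded. Condition **(B)**, with $s=-r$ and $s=1-r$, gives $D_k\to0$ and $D_kx^k\to0$. By (3.1) and Step 1, for all large $k$,

$$\|\Theta^k(x)-\Theta(x)\|<\eta\ \text{ whenever }\|x\|\le R,\qquad\|\Theta^k(x^{k+1})\|\le\sqrt2\,\delta_k<\eta.$$

For these $k$, the set

$$L_k:=\{x:\|\Theta^k(x)\|<\eta\}$$

contains $x^*$ and $x^{k+1}$. It contains no point of the sphere $\|x\|=R$, where $\|\Theta^k(x)\|>2\eta-\eta=\eta$. By Proposition 3.1 it is connected, being the image of a ball under the continuous map $(\Theta^k)^{-1}$. Since $\|x^*\|<R$, it follows that $\|x^{k+1}\|<R$ for all large $k$, a contradiction.

So $\{x^k\}$ is bounded, and (3.1), Step 1 and **(A)** give

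$$\|\Theta(x^{k+1})\|\le\sqrt2\,\delta_k+\|D_k(x^{k+1}-x^k)\|\longrightarrow0.$$

By continuity, $\Theta$ vanishes at every cluster point of $\{x^k\}$. ∎

**Remark 4.2** The proof never uses the test $\|x^{k+1}-\overline x^k\|\le\beta_{k+1}$, so the theorem holds without it. If the test is kept and $\beta_k\to0$, then $\{\overline x^k\}$ and $\{x^k\}$ have the same cluster points, which gives [2, Corollary 5.3].

The remaining convergence result of [2] plays no part in Theorem 4.1, and its original proof is already short. We include it because it also follows from (3.1). For $0<\alpha<1$, the implicit Lagrangian of Mangasarian and Solodov [9] is $M(x):=\sum_i\varphi(x_i,F_i(x))$, where

$$\varphi(a,b):=ab+\frac\alpha2\left([a-b/\alpha]_+^2-a^2+[b-a/\alpha]_+^2-b^2\right).$$

**Proposition 4.3** ([2, Theorem 5.4]) *Let $F$ be a continuous $P_0$-function, with no assumption on $S^*$. If $D_k(\overline x^k-x^k)\to0$, then $M(\overline x^k)\to0$.*

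**Proof.** We check that $0\le\varphi(a,b)\le\min\{a,b\}^2/\alpha$, an estimate of the type found in [8]. By symmetry, let $a\le b$.

If $b\ge a/\alpha$, then $\varphi=\frac{1-\alpha^2}{2\alpha}a^2+\frac\alpha2[a-b/\alpha]_+^2$, and $[a-b/\alpha]_+\le[a-a/\alpha]_+\le|a|/\alpha$. This gives the estimate. If $b<a/\alpha$, then $a>0$ and $\varphi=ab-\frac\alpha2(a^2+b^2)$. Here $\alpha a^2\le\alpha b^2\le ab\le a^2/\alpha$, which gives it again.

Since $\Theta^k(\overline x^k)=0$, the estimate and (3.1) yield

$$0\le\alpha M(\overline x^k)\le\|\Theta(\overline x^k)\|^2\le\|D_k(\overline x^k-x^k)\|^2\longrightarrow0.\qquad∎$$

## Conclusion

For a continuous $P_0$-function with a nonempty bounded solution set, Lemma 2.1 gives both the solvability of the subproblems and, under **(B)** and $\delta_k\to0$, the boundedness of the iterates. Condition **(A)** then shows that the cluster points are solutions. The argument needs a sphere enclosing $S^*$, so it leaves open the question, raised in [2], of convergence when $S^*$ is unbounded.
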